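# Can the Miller–Tucker–Zemlin variables pay for themselves?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Desrochers–Laporte inequalities, and their three-node generalizations by Bektaş and Gouveia, use the position variables of Miller, Tucker and Zemlin (MTZ) to imply facets of the asymmetric traveling salesman polytope. These derivations spend two inequalities on each facet. This paper asks whether position variables can ever yield more facets than the number of inequalities spent, and shows that the gain can be factorial. For every sufficiently large number $n$ of nodes and $r=\lfloor n/50\rfloor$, we construct $r^2$ valid inequalities, each with at most six position variables, that imply $r!$ distinct facets. More generally, for fixed $c\ge 2$ and $2n\le m\le n^c$, the largest number of facets implied by $m$ valid inequalities in the arc and position variables is $(m/n)^{\Theta(n)}$. In contrast, $m$ such inequalities imply at most $m$ subtour elimination facets on sets of between $4$ and $n-4$ nodes. We also prove the conjecture of Bektaş and Gouveia that subtour elimination constraints define facets of their local polytopes, for all sets of between $4$ and $n-2$ nodes.

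**Keywords:** Asymmetric traveling salesman problem; Miller–Tucker–Zemlin constraints; Projection; Facets; Comb inequalities

## 1. Introduction

Consider the complete directed graph on $V=\{1,\dots,n\}$, with node 1 as the depot. The asymmetric traveling salesman problem (ATSP) asks for a cheapest Hamiltonian circuit, or *tour*. The incidence vector $x$ of a tour satisfies the assignment equations

$$\sum_{j\ne i}x_{ij}=\sum_{j\ne i}x_{ji}=1\qquad \forall i\in V. \tag{1.1}$$

We denote the convex hull of these vectors by $P_n$, and write $x(S)$ for the sum of $x_{ij}$ over the arcs with both ends in $S$. Subtours can be excluded by the CLIQUE inequalities of Dantzig, Fulkerson, and Johnson (1954),

$$x(S)\le |S|-1\qquad \forall S\subseteq V\setminus\{1\},\ |S|\ge2. \tag{1.2}$$

These define facets of $P_n$ for $n\ge5$ and $2\le|S|\le n-2$ (Grötschel & Padberg, 1985). Other facets arise by lifting the CIRCUIT inequalities, which forbid the use of all the arcs of a given subtour (Balas & Fischetti, 1999).

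Extended formulations can imply many facets with few constraints. For example, the multicommodity flow model of Wong (1980) implies all of (1.2), at the price of $\Theta(n^3)$ additional variables.

### 1.1. Inequalities in the arc and position variables

Miller, Tucker, and Zemlin (1960) add only $n-1$ variables. We take $u_i\in\{0,\dots,n-2\}$ to be the number of nodes visited between the depot and node $i\neq1$. The MTZ constraints, as lifted by Desrochers and Laporte (1991), are

$$u_i-u_j+(n-1)x_{ij}+(n-3)x_{ji}\le n-2\qquad \forall i\ne j\in V\setminus\{1\}. \tag{1.3}$$

We call a linear inequality in $(x,u)$ *MTZ-like* if it holds for every tour together with its positions. A system of such inequalities *implies* a facet of $P_n$ if an inequality defining that facet holds for all real solutions of the system and (1.1).

The sum of (1.3) for $(i,j)$ and for $(j,i)$ is a multiple of a two-node CLIQUE inequality. Bektaş and Gouveia (2014) found pairs of MTZ-like inequalities that do the same for the CLIQUE and lifted CIRCUIT inequalities on three nodes. They worked with the following local polytopes.

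A *path system* on $W\subseteq V\setminus\{1\}$ is a set of arcs forming node-disjoint directed paths in $W$. An isolated node counts as a path. The convex hull of the path systems is the *path polytope* of $W$. Let $\mathcal P^W_{DL}$ be the convex hull of the pairs $(x,u)$ such that $x$ is a path system on $W$, $u\in[0,n-2]^W$, and $u_j=u_i+1$ whenever $x_{ij}=1$. Both polytopes are full-dimensional, as the empty system and the single arcs show.

Bektaş and Gouveia found that the four-node CLIQUE inequality is itself a facet of its local polytope, and so cannot be split in the same way. They conjectured that this persists for larger sets, and suggested that their three-node results are exceptional.

### 1.2. Motivation

Each of the derivations above spends two inequalities to obtain one facet, which could have been written down directly.

Position variables do save inequalities in a weaker sense. An integer programming formulation in $x$ alone needs exponentially many constraints (Kaibel & Weltge, 2015), and the projection of the MTZ system has exponentially many inequalities (Padberg & Sung, 1991). However, these projected inequalities are only weakenings of the CIRCUIT inequalities. The same holds for the parametric MTZ systems of Angulo and Morán (2024). This leads to the following question, which we have not seen posed:

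*Can polynomially many MTZ-like inequalities imply superpolynomially many facets of the ATSP polytope?*

For CLIQUE inequalities on $4$ to $n-4$ nodes there is no saving at all (Proposition 2). Nevertheless, the answer is affirmative. For large $n$ and $r=\lfloor n/50\rfloor$, we give an $r\times r$ array of MTZ-like inequalities with the following property. If one entry is selected from each row and column and these entries are added, then the position variables cancel and a facet of $P_n$ remains. All $r!$ facets are different (Proposition 7). For systems of polynomial size, this is optimal up to a constant factor in the exponent (Proposition 8).

The facets are assembled from six-node comb inequalities, which define facets of $P_n$ for $n\ge7$ (Fischetti, 1991). The closest earlier techniques are the node cloning of Balas and Fischetti (1993) and the composition of symmetric inequalities of Queyranne and Wang (1995). We use a variant of cloning in which a new node copies the outgoing coefficients of one node and the incoming coefficients of another.

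Section 2 treats CLIQUE inequalities and a four-node example. Section 3 develops the family of facets. Section 4 obtains these facets by projection, and Section 5 concludes.

Throughout, an affine function $\varphi$ has constant term $\varphi_0$ and coefficient $\varphi_{ij}$ on $x_{ij}$.

## 2. CLIQUE and lifted CIRCUIT inequalities on four or more nodes

### 2.1. CLIQUE inequalities

Both results of this subsection come from moving the first node of a path to its end.

**Lemma 1.** *Let $R\subseteq V$ with $|R|\ge4$. Suppose that $\psi_{jl}-\psi_{ij}=\theta_j$ for all distinct $i,j,l\in R$ with $j\ne1$. Then $\theta_j=0$ for all $j\in R\setminus\{1\}$, and $\psi$ is constant on the arcs inside $R\setminus\{1\}$.*

**Proof.** Fix $j\ne1$. For any $l,l'$ there is a node $i\in R\setminus\{j,l,l'\}$, so $\psi_{jl}$ has a value $\psi_j^+$ that does not depend on $l$. Likewise, $\psi_{ij}$ has a value $\psi_j^-$ that does not depend on $i$. Hence $\psi_j^+=\psi_l^-$ for distinct $j,l\ne1$. For three distinct nodes $j,l,k\neq1$ this gives $\psi_j^+=\psi_l^-=\psi_k^+=\psi_j^-$, and both claims follow. □

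**Proposition 1.** *Let $S\subseteq V\setminus\{1\}$ with $4\le|S|\le n-2$. Then (1.2) defines a facet of $\mathcal P^S_{DL}$.*

**Proof.** Suppose that $\varphi(x)+\sum_{i\in S}\beta_iu_i$ vanishes on the face, and put $\beta(S)=\sum_{i\in S}\beta_i$. A path through all of $S$ can be labelled starting from $0$ or from $1$, so $\beta(S)=0$.

Compare the paths $j\to l\to\dots\to i$ and $l\to\dots\to i\to j$, both labelled from $0$. The label of $j$ rises by $|S|-1$ and every other label falls by one. Therefore $\varphi_{jl}-\varphi_{ij}=|S|\beta_j$. By Lemma 1, $\beta=0$ and all $\varphi_{ij}$ are equal. The function is thus a multiple of $|S|-1-x(S)$. □

This proves the conjecture on CLIQUE inequalities mentioned in Section 1.1. (The only larger set is $V\setminus\{1\}$, for which every tour satisfies (1.2) with equality.) We next show that variables outside $S$ do not help either.

**Proposition 2.** *A system of $m$ MTZ-like inequalities implies at most $m$ of the facets (1.2) with $4\le|S|\le n-4$.*

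**Proof.** Suppose that the facet for $S$ is implied. By Farkas' lemma, the system contains an inequality $\varphi(x)+\sum_{i\neq1}\beta_iu_i\ge0$ that is tight on every tour of this facet, but not on every tour.

Let $R$ be $S$ or $V\setminus S$, and fix a path from $p'$ to $p$ through all of $V\setminus R$. For distinct $i,j,l\in R$ with $j\ne1$, complete it to two tours of the facet by

$$p\to j\to l\to\dots\to i\to p'\qquad\text{and}\qquad p\to l\to\dots\to i\to j\to p'.$$

Put $\psi_{ij}=\varphi_{ij}-\varphi_{ip'}-\varphi_{pj}$. From the first tour to the second, $\varphi$ changes by $\psi_{ij}-\psi_{jl}$. The sum $\sum\beta_iu_i$ changes by $|S|\beta_j-\beta(S)$ if $R=S$, and by the negative of this amount if $R=V\setminus S$. Lemma 1 gives $\beta_j=\beta(S)/|S|$ for every $j\ne1$.

Since $\sum_iu_i$ is the same for all tours, the inequality agrees on tours with an inequality in $x$ alone. The latter defines a proper face of $P_n$ that contains the facet, and hence equals it. Each inequality of the system can therefore play this role for only one facet. □

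### 2.2. A lifted CIRCUIT inequality

For distinct nodes $i,j,k,l\ne1$, put

$$\begin{aligned}\Delta&=3-(x_{ij}+x_{jk}+x_{kl}+x_{li}+2x_{ik}+2x_{ki}),\\ \Psi&=2(x_{ij}+x_{jk}-x_{kl}-x_{li})+3(x_{ik}-x_{ki}).\end{aligned}$$

Then $\Delta\ge0$ is a lifted CIRCUIT inequality.

**Proposition 3.** *For $n\ge5$ and $W=\{i,j,k,l\}$, the two inequalities*

$$\pm(u_k-u_i-\Psi)\le(n+2)\Delta \tag{2.1}$$

*are valid for $\mathcal P^W_{DL}$ and imply $\Delta\ge0$. The inequality $\Delta\ge0$ does not define a facet of $\mathcal P^W_{DL}$.*

**Proof.** A path system has $\Delta=0$ exactly when it contains three arcs of the circuit, or one of the paths $l\to i\to k$, $i\to k\to l$, $j\to k\to i$ and $k\to i\to j$. In each case $u_k-u_i=\Psi$. For every other path system, $\Delta\ge1$, $|\Psi|\le4$ and $|u_k-u_i|\le n-2$. This proves validity.

Adding the two inequalities gives $\Delta\ge0$. The face $\Delta=0$ satisfies a second, independent equation, so it is not a facet. □

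Two remarks are in order.

- The enumeration in Section 3.2 of Bektaş and Gouveia (2014) reports all four-node lifted CIRCUIT inequalities as facets. Proposition 3 shows that there is an exception.
- When $\Delta=0$ and $i,k$ are not adjacent, these two nodes enclose either $j$ or $l$, and the sign of $u_k-u_i$ tells which. Our construction uses many pairs of nodes that behave in this way.

## 3. Facets from linked combs

### 3.1. Schemes and valid inequalities

A *scheme* consists of teeth, handles and links, subject to the following conditions.

- **(S1)** The *teeth* are disjoint two-node sets $T=\{a_T,b_T\}$. Their nodes are called *primary*.
- **(S2)** The *handles* are disjoint sets, each consisting of three primary nodes from three different teeth. We write $h\sim T$ if handle $h$ meets tooth $T$. There is at least one handle, and the bipartite graph defined by $\sim$ is a forest.
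- **(S3)** The *links* are disjoint pairs $e=\{T,T'\}$ of teeth. No handle meets both teeth of a link. Each link has two further nodes of its own, $c_T$ and $c_{T'}$.

Let $W\subseteq V\setminus\{1\}$ be the set of all these nodes. Each $i\in W$ has an *out-type* $i^+$ and an *in-type* $i^-$. For a primary node, $i^+=i^-=i$. For a link $\{T,T'\}$,

$$c_T^+=b_T,\qquad c_T^-=a_{T'},\qquad c_{T'}^+=b_{T'},\qquad c_{T'}^-=a_T.$$

The *type* of an arc $(i,j)$ inside $W$ is $(i^+,j^-)$.

For primary nodes $p,q$, possibly equal, let $X_{pq}$ be the sum of $x_{ij}$ over the arcs of type $(p,q)$, minus $1$ if $(p,q)=(b_T,a_T)$ for a linked tooth $T$. We call this constant the *offset* of $T$. Define

$$X(h)=\sum_{p,q\in h}X_{pq},\qquad \tau_T=X_{a_Tb_T}+X_{b_Ta_T},$$

$$y_h=4-X(h)-\sum_{T\sim h}\tau_T,\qquad z_e=1-x_{c_Tc_{T'}}-x_{c_{T'}c_T}. \tag{3.1}$$

In the absence of links, $y_h\ge0$ is a six-node comb inequality.

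A path system *serves* a tooth $T$ of a link $\{T,T'\}$ if it contains the path

$$c_T\to a_T\to b_T\to c_{T'}.$$

Put $o_T=1$ in that case. Put $o_T=0$ otherwise, and also when $T$ is not linked. The quantities $o_T$ are nonlinear functions of $x$ and are used only in proofs.

**Proposition 4.** *Every path system on $W$ satisfies, for each handle $h$ and each link $e=\{T,T'\}$,*

$$\eta_h:=y_h+\sum_{T\sim h}o_T\ge0,\qquad \zeta_e:=z_e-o_T-o_{T'}\ge0. \tag{3.2}$$

**Proof.** Clearly $z_e\in\{0,1\}$. If $T$ is served, then $c_T$ and $c_{T'}$ are not adjacent, and serving $T'$ as well would close a circuit. This proves $\zeta_e\ge0$.

A primary node $p$ is the out-type of one node, or of two nodes if $p=b_T$ for a linked tooth $T$. Taking the offset into account, $\sum_qX_{pq}\le1$. Similarly $\sum_qX_{qp}\le1$. Only the entries $X_{b_Ta_T}$ can be negative. Adding these six inequalities for $p\in h$ and dropping nonnegative terms gives

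$$2X(h)+\sum_{T\sim h}\tau_T\le6. \tag{3.3}$$

We claim that $\tau_T\le1+o_T$. This is clear if $T$ is not linked. Otherwise write $a=a_T$, $b=b_T$, $s=c_T$ and $t=c_{T'}$. Then

$$\tau_T=x_{ab}+(x_{ba}+x_{bt}+x_{sa}+x_{st})-1\le2.$$

Equality requires $x_{ab}=1$ and either $x_{ba}=x_{st}=1$ or $x_{sa}=x_{bt}=1$. The first option closes a circuit, and the second means that $T$ is served. This proves the claim.

Let $\nu=\sum_{T\sim h}o_T$. Adding the claim for the three teeth of $h$ to (3.3) yields

$$X(h)+\sum_{T\sim h}\tau_T\le\lfloor(9+\nu)/2\rfloor\le4+\nu,$$

which is $\eta_h\ge0$. □

Given weights $g_h$ on the handles and $M_e$ on the links, write $g(T)=\sum_{h\sim T}g_h$. The definitions in (3.2) give the identity

$$\sum_hg_hy_h+\sum_eM_ez_e=\sum_hg_h\eta_h+\sum_eM_e\zeta_e+\sum_e\sum_{T\in e}\bigl(M_e-g(T)\bigr)o_T. \tag{3.4}$$

### 3.2. Neutral path systems

A path system is *neutral* if all $y_h$ and all $z_e$ vanish on it. We use two constructions.

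**Standard systems.** Consider a scheme without links. In each handle, *omit* one node and join the other two by an edge. Also join the two nodes of every tooth. All degrees are at most two, and (S2) excludes cycles, so the result is a set of paths. Orienting each path arbitrarily gives a neutral system, which we call *standard*. Two facts will be needed.

- **(F1)** Any given tooth is a path by itself in some standard system. It suffices that each handle meeting the tooth omits its node in that tooth.
- **(F2)** If $i$ and $j$ lie in no common tooth or handle, then in some standard system $i$ is the last node of one path and $j$ is the first node of another.

To see (F2), note that at most one handle meets the teeth of both $i$ and $j$. Since orientations are free, the claim is symmetric in $i$ and $j$, so we may assume that $j$ is not in this handle. Make the tooth of $i$ a path by itself, as in (F1). If $j$ lies in a handle, let that handle omit $j$. Then $i$ and $j$ are ends of different paths.

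**Insertions.** Let $e=\{T,T'\}$ be a link. In the rest of Section 3 we write

$$a=a_T,\quad b=b_T,\quad a'=a_{T'},\quad b'=b_{T'},\quad s=c_T,\quad t=c_{T'}.$$

Take a path system of the smaller scheme obtained by deleting $e$, $s$ and $t$. It can be extended in four ways:

1. insert $t\to s$ directly after $b$;
2. insert $t\to s$ directly before $a$;
3. insert $s\to t$ directly after $b'$;
4. insert $s\to t$ directly before $a'$.

Each insertion is an affine map of incidence vectors. For instance, the first sets $x_{bt}=x_{ts}=1$ and transfers the value of each old variable $x_{bj}$ to $x_{sj}$.

In every insertion, the two fixed arcs have types $(b,a)$ and $(b',a')$, so they cancel the two new offsets. The transferred arcs keep their types. Hence each map preserves all $y_h$ and all old $z_f$ as affine functions, and gives $z_e=0$.

**Proposition 5.** *An affine function of the arc variables inside $W$ that vanishes on all neutral path systems is a linear combination of the functions $y_h$ and $z_e$.*

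**Proof.** Let $\varphi$ be such a function. We use induction on the number of links.

*Step 1: no links.* If an arc $(i,j)$ lies in no tooth or handle, it can be added to the system of (F2), which stays neutral. So $\varphi_{ij}=0$.

Reversing the tooth in (F1) shows that the two arcs of a tooth $T$ have a common coefficient $\gamma_T$. An edge of a handle, together with the two teeth at its ends, also forms a path by itself in some standard system. Reversing this path shows that the two orientations of the edge have equal coefficients. Changing the omitted node then shows that all six arcs of a handle $h$ have a common coefficient $\gamma_h$.

Now take a standard system and delete the edge of a tooth $T$. In each handle $h\sim T$, replace the chosen edge by the two edges at the node $h\cap T$. The result is again a set of paths, and it is neutral for any orientation. Hence $\gamma_T=\sum_{h\sim T}\gamma_h$.

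It follows that $\varphi+\sum_h\gamma_hy_h$ is constant. It vanishes on the standard systems, so it is zero.

*Step 2: removing a link $e$.* By induction, the composition of $\varphi$ with each of the four insertions has the form

$$\sum_h\lambda_hy_h+\sum_{f\ne e}\mu_fz_f.$$

We claim that the multipliers are the same for all four insertions. Old arcs that avoid $T\cup T'$ have the same coefficient in all four compositions. By (S3), each handle $h$ contains such an arc. This arc occurs in no function of (3.1) other than $y_h$, so it determines $\lambda_h$. An arc between the two nodes of a link $f\neq e$ then determines $\mu_f$.

Subtracting this common combination, we may assume that all four compositions are identically zero. Insertions 1 and 3 show that $\varphi_{ij}=0$ for all old nodes $i,j$. For old nodes $i,j$, the four insertions further give

$$\varphi_{sj}=0\ \ (j\ne b),\qquad \varphi_{it}=0\ \ (i\ne a),\qquad \varphi_{tj}=0\ \ (j\ne b'),\qquad \varphi_{is}=0\ \ (i\ne a').$$

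Their constant terms then give $\varphi_{st}=\varphi_{ts}=-\varphi_0$. Therefore

$$\varphi=\varphi_0z_e+\varphi_{at}x_{at}+\varphi_{sb}x_{sb}+\varphi_{a's}x_{a's}+\varphi_{tb'}x_{tb'}.$$

*Step 3: the four remaining arcs.* It suffices to find, for each of these arcs, a neutral system that contains it and none of the other three. By symmetry, we treat only $(a,t)$ and $(s,b)$.

- For $(a,t)$, put $i=a$. If $b$ lies in a handle, let $j$ be another node of that handle.
- For $(s,b)$, put $j=b$. If $a$ lies in a handle, let $i$ be another node of that handle.

If $i$ or $j$ is left undefined, ignore it and its arc in what follows. By (F1) or (F2), the scheme without links has a standard system in which $i$ ends a path and $j$ starts another. Introduce the link $e$ and add $i\to t\to s\to j$.

The arc $(t,s)$ cancels the offset of $T'$ and gives $z_e=0$. The offset of $T$ raises $y_h$ by one for each $h\sim T$. For a handle containing $a$, this is cancelled by the arc $(i,t)$, of type $(i,a)$. For a handle containing $b$, it is cancelled by $(s,j)$, of type $(b,j)$. The system is therefore neutral.

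Finally, add every other link by insertion 1. This does not affect the four arcs in question, and gives the required system. □

### 3.3. A sufficient condition for facets

**Proposition 6.** *Suppose that the solutions of the equations*

$$g(T)=g(T')\qquad\text{for all links }\{T,T'\} \tag{3.5}$$

*are exactly the multiples of one positive vector $g$. Let $M_e$ be the common value of the two sides for link $e$. Then*

$$\Lambda:=\sum_hg_hy_h+\sum_eM_ez_e\ge0$$

*defines a facet of the path polytope of $W$. If $n\ge2|W|+3$, it also defines a facet of $P_n$.*

**Proof.** Validity follows from (3.2) and (3.4). All six arcs of a handle $h$ have coefficient $-g_h$, so $\Lambda$ is neither zero nor a multiple of the slack of a degree constraint.

Let $\varphi$ vanish on all path systems with $\Lambda=0$. These include the neutral systems, so Proposition 5 gives

$$\varphi=\sum_hg'_hy_h+\sum_eM'_ez_e.$$

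Fix a link $e=\{T,T'\}$. In the scheme without links, take a standard system in which $a\to b$ is a path by itself. Introduce $e$, extend this path to $s\to a\to b\to t$, and insert it directly after $b'$.

The arc $(b',s)$ cancels the offset of $T'$. The arcs $(s,a)$ and $(b,t)$, together with the offset of $T$, raise $X_{ba}$ by one. No other entry of $X$ changes. Now insert the other links. The resulting system has $z_e=1$ and $y_h=-1$ for $h\sim T$, and all other functions in (3.1) vanish on it.

On this system $\Lambda=M_e-g(T)=0$, and hence $M'_e=g'(T)$. By symmetry, $M'_e=g'(T')$. So $g'$ solves (3.5), and $\varphi$ is a multiple of $\Lambda$. This proves the first claim. The second follows from Lemma A.1 in the Appendix. □

## 4. Projection results

### 4.1. A family of $r!$ facets

Put

$$r=\lfloor n/50\rfloor,\qquad \kappa=\lceil2\log_2n\rceil,\qquad \alpha=2^\kappa,$$

so that $n^2\le\alpha<2n^2$. We assume that $n$ is large enough that $r\ge2$ and

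$$48r+32\kappa+15\le n. \tag{4.1}$$

Consider the following equations in the unknowns $D_i,D_i'$ $(0\le i<\kappa)$, $A_0$, and $A_j,B_j,C_j$ $(1\le j\le r)$. Here $D_\kappa$ stands for $A_0$.

$$D_i'=D_i,\qquad D_{i+1}=D_i+D_i'\qquad(0\le i<\kappa), \tag{4.2}$$

$$A_j=A_{j-1}\qquad(1\le j\le r), \tag{4.3}$$

$$B_1=A_0+D_0,\qquad B_j=B_{j-1}\qquad(2\le j\le r), \tag{4.4}$$

$$B_j=A_j+C_j\qquad(1\le j\le r). \tag{4.5}$$

Their solutions are exactly the multiples of

$$D_i=D_i'=2^i,\qquad A_j=\alpha,\qquad B_j=\alpha+1,\qquad C_j=1. \tag{4.6}$$

We turn these equations into a scheme as follows.

- Each unknown becomes a handle of the same name.
- Each side of each equation becomes a new tooth, which meets exactly the handles named on that side.
- The two teeth of an equation form a link.
- Each unknown occurs in at most three equations. A handle with fewer than three teeth receives further unlinked teeth that meet no other handle.

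The sides with two terms give the pairs $D_iD_i'$, $A_0D_0$ and $A_jC_j$. These form a forest, so (S2) holds. No unknown occurs twice in an equation, so (S3) holds.

There are $3r+2\kappa+1$ handles and $3r+2\kappa$ links. Hence $|W|\le24r+16\kappa+6$, and (4.1) gives $n\ge2|W|+3$.

Let $f_j$ and $e_j$ be the links of the equations with left-hand side $B_j$ in (4.4) and (4.5), respectively.

Each handle $C_j$ has an unlinked tooth $\{p_j,w_j\}$ with $p_j\in C_j$. For a permutation $\pi$ of $\{1,\dots,r\}$, replace these teeth by $\{p_j,w_{\pi(j)}\}$. This gives a scheme on the same node set, with the same links and the same equations (3.5). The only functions in (3.1) that change are the $y_{C_j}$. They become $y_{j,\pi(j)}$, where

$$y_{j,l}=y_{C_j}+x(\{p_j,w_j\})-x(\{p_j,w_l\}).$$

Let $\Lambda_\pi\ge0$ be the inequality of Proposition 6 for this scheme and the weights (4.6). It defines a facet of $P_n$.

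These $r!$ facets are distinct. Indeed, the coefficient of $x_{p_jw_l}$ in $\Lambda_\pi$ is $-1$ if $l=\pi(j)$ and $0$ otherwise. So the $\Lambda_\pi$ are pairwise nonproportional, and define distinct facets of the full-dimensional path polytope of $W$. Since every path system on $W$ is the restriction of a tour, their sets of tight tours are also distinct.

### 4.2. The MTZ-like inequalities

We first isolate a large part common to all $\Lambda_\pi$. Let $g^*$ agree with (4.6), except that $B_j=\alpha$ and $C_j=0$ for all $j$. Let $M_e^*$ be the value under $g^*$ of the right-hand side of the equation of $e$. Put

$$\Lambda_*=\sum_hg_h^*y_h+\sum_eM_e^*z_e,\qquad K_{jl}=y_{B_j}+y_{j,l}+z_{e_j}+z_{f_{j+1}},$$

where terms that refer to $f_{r+1}$ are zero. Neither expression depends on $\pi$. The link $f_1$ has weight $\alpha+1$ in both $\Lambda_*$ and $\Lambda_\pi$, so comparing weights gives

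$$\Lambda_\pi=\Lambda_*+\sum_{j=1}^rK_{j,\pi(j)}. \tag{4.7}$$

The terms $K_{jl}$ can be negative on tours. We correct this with position variables. Let $T_j$ and $T_j'$ be the teeth of $f_j$ for its left-hand and right-hand sides. Write $s_j=c_{T_j}$ and $t_j=c_{T_j'}$, and define

$$U_j=\frac{z_{f_j}}2+\frac{u_{t_j}-u_{s_j}-x_{s_jt_j}+x_{t_js_j}}6\quad(1\le j\le r),\qquad U_{r+1}=0.$$

**Proposition 7.** *Let $r=\lfloor n/50\rfloor\ge2$ and assume (4.1). The $r^2$ inequalities*

$$L_{jl}:=K_{jl}+U_j-U_{j+1}+\frac{\Lambda_*-U_1}{r}\ge0\qquad\forall j,l=1,\dots,r \tag{4.8}$$

*are MTZ-like, and each contains at most six position variables. For every permutation $\pi$,*

$$\sum_{j=1}^rL_{j,\pi(j)}=\Lambda_\pi. \tag{4.9}$$

*Consequently, the system (4.8) implies $r!$ distinct facets of $P_n$.*

**Proof.** Position variables occur in $L_{jl}$ only through $U_1$, $U_j$ and $U_{j+1}$. The differences $U_j-U_{j+1}$ add up to $U_1$, so (4.9) follows from (4.7).

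It remains to prove validity. Fix a tour with its positions, and consider its restriction to $W$. Write $v_j=o_{T_j}$ and $\zeta_j=\zeta_{f_j}$, with $v_{r+1}=\zeta_{r+1}=0$. We establish three estimates.

*First, $|U_j-v_j|\le n\zeta_j$.* Since $1\notin W$, positions increase by one along every arc of the tour inside $W$. There are four cases.

1. If $z_{f_j}=0$, then $u_{t_j}-u_{s_j}=x_{s_jt_j}-x_{t_js_j}$, so $U_j=0=v_j$.
2. If $T_j$ is served, then $u_{t_j}-u_{s_j}=3$, so $U_j=1=v_j$.
3. If $T_j'$ is served, then $u_{t_j}-u_{s_j}=-3$, so $U_j=0=v_j$.
4. Otherwise $\zeta_j=1$ and $v_j=0$, while $|U_j|\le\frac12+\frac{n-2}6\le n$.

*Second, $K_{jl}+v_j-v_{j+1}\ge0$.* Let $E$ and $E'$ be the teeth of $e_j$ for its left-hand and right-hand sides. Apply Proposition 4 to a scheme with $\pi(j)=l$. It gives

$$\begin{aligned}y_{B_j}&\ge-v_j-o_{T'_{j+1}}-o_E, & y_{j,l}&\ge-o_{E'},\\ z_{e_j}&\ge o_E+o_{E'}, & z_{f_{j+1}}&\ge v_{j+1}+o_{T'_{j+1}}.\end{aligned}$$

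The sum of these four inequalities is the estimate.

*Third, $\Lambda_*\ge v_1+\alpha\sum_{i=1}^r\zeta_i$.* The nonnegative vector $g^*$ satisfies all of (4.2)–(4.5) except the equation of $f_1$. For that link, $M^*_{f_1}-g^*(T_1)=1$ and $M^*_{f_1}-g^*(T_1')=0$. So (3.4) reads

$$\Lambda_*=\sum_hg_h^*\eta_h+\sum_eM_e^*\zeta_e+v_1.$$

All terms are nonnegative and $M^*_{f_i}\ge\alpha$, which proves the estimate.

Combining the three estimates, we obtain

$$L_{jl}\ \ge\ -n\zeta_j-n\zeta_{j+1}+\frac1r\Bigl(\alpha\sum_{i=1}^r\zeta_i-n\zeta_1\Bigr)\ \ge\ \Bigl(\frac\alpha r-2n\Bigr)\sum_{i=1}^r\zeta_i\ \ge\ 0,$$

because $\alpha\ge n^2\ge2rn$. □

We add some remarks on these inequalities.

- The linear expression $U_j$ equals the nonlinear quantity $v_j$ unless $s_j$ and $t_j$ are separated without serving a tooth. The doubling equations (4.2) make such a separation expensive enough to absorb the error.
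- The coefficients are of polynomial size. After multiplication by $6r$, every variable in (4.8) has an integer coefficient of absolute value $O(n^2)$.
- The proof uses only the conditions that define $\mathcal P^W_{DL}$, so (4.8) is also valid for this local polytope.

### 4.3. The largest number of implied facets

Let $N(n,m)$ be the largest number of facets of $P_n$ implied by a system of at most $m$ MTZ-like inequalities. The upper bound below is a routine count of the extreme rays of a projection cone (see Balas & Pulleyblank, 1983). The lower bound comes from Proposition 7.

**Proposition 8.** *Fix $c\ge2$. For all sufficiently large $n$ and all $m$ with $2n\le m\le n^c$,*

$$\log N(n,m)=\Theta\bigl(n\log(m/n)\bigr),$$

*where the implied constants depend only on $c$.*

**Proof.** *Upper bound.* Write the system as $\varphi^i(x)+\beta^i\cdot u\ge0$ for $i=1,\dots,m$, with $\beta^i\in\mathbb R^{n-1}$. Consider the cone

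$$\Bigl\{\lambda\in\mathbb R^m_+:\ \sum_i\lambda_i\beta^i=0\Bigr\}.$$

By Farkas' lemma, the slack of an implied facet agrees on tours with $\sum_i\lambda_i\varphi^i$ plus a nonnegative constant, for some $\lambda$ in this cone. The constant is zero, since the facet is nonempty.

Decompose $\lambda$ into extreme rays. Each of these rays gives a valid inequality in $x$ that is tight on the facet. At least one of them is not tight on all tours, and therefore defines the facet. An extreme ray is determined by its support, which has at most $n$ elements. Hence

$$N(n,m)\le\sum_{i\le n}\binom mi\le(\mathrm e\,m/n)^n.$$

*Lower bound.* Let $d=\min\{r,\lfloor m/r\rfloor\}$. Partition $\{1,\dots,r\}$ into $\lfloor r/d\rfloor$ blocks of size $d$ and singletons. Keep those inequalities (4.8) for which $j$ and $l$ lie in the same part. There are at most $rd\le m$ of them. By (4.9), they imply $\Lambda_\pi\ge0$ for every $\pi$ that preserves the parts.

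Since $d!\ge d^{d/2}$ and $d\lfloor r/d\rfloor\ge r/2$, we get

$$N(n,m)\ge(d!)^{\lfloor r/d\rfloor}\ge d^{\,r/4}.$$

If $d=\lfloor m/r\rfloor$, then $d\ge m/n$. If $d=r$, then $d\ge\sqrt n\ge(m/n)^{1/(2c)}$ for large $n$. In both cases the claim follows from $r=\lfloor n/50\rfloor$. □

## 5. Conclusions

What position variables can achieve depends on which facets are sought. For CLIQUE inequalities on $4$ to $n-4$ nodes they save nothing, in line with the conjecture of Bektaş and Gouveia. For facets in general, and for systems with between $2n$ and polynomially many inequalities, they attain the counting bound for $n-1$ additional variables up to a constant factor in the exponent.

Our construction is asymptotic, and we make no claim about its computational value. The inequalities (4.8) are meant to be added to a formulation such as (1.1) and (1.3).

Each of these inequalities uses up to six position variables. The projection framework of Bektaş and Gouveia covers inequalities of the form $u_i+\varphi(x)\le u_j$. We leave open whether polynomially many inequalities of that special form can imply superpolynomially many facets of $P_n$.

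## Appendix A. Lemma to Proposition 6

Transfers of facets between a polytope and a monotone relaxation of it are studied in general by Balas and Fischetti (1997). We prove directly the version that is needed here.

**Lemma A.1.** *Let $|W|\ge4$ and $n\ge2|W|+3$. Suppose that $\Lambda\ge0$ defines a facet of the path polytope of $W$, and that $\Lambda$ is not a multiple of $1-\sum_{j\in W\setminus\{i\}}x_{ij}$ or of $1-\sum_{j\in W\setminus\{i\}}x_{ji}$ for any $i\in W$. Then $\Lambda\ge0$ defines a facet of $P_n$.*

**Proof.** Put $O=V\setminus W$. The restriction of a tour to $W$ is a path system. Every path system arises in this way, since its paths can be separated by nodes of $O$. So $\Lambda\ge0$ defines a proper face of $P_n$. By the hypothesis, each $i\in W$ ends a path in some tight path system, and starts a path in some tight path system.

Let $\varphi$ vanish on all tight tours, and fix $\omega\in O$. By adding multiples of (1.1), we may assume that $\varphi_{i\omega}=\varphi_{\omega i}=0$ for all $i\neq\omega$. Call an arc *outer* if it avoids $\omega$ and has at least one end in $O$.

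Let $(i,j)$ be outer, and let $(p,q)$ be an arc inside $O\setminus\{\omega,i,j\}$. We construct a circuit through $V\setminus\{\omega\}$ that contains both arcs and restricts to a tight path system. Choose the tight system so that $i$ ends a path if $i\in W$, or so that $j$ starts a path if $j\in W$. Treat $p\to q$ as a single node of $O$, and do the same for $i\to j$ if both its ends lie in $O$. At least $|O|-3\ge|W|$ nodes then remain to separate the paths, so the circuit exists.

Inserting $\omega$ into either of the two arcs gives a tight tour. Hence $\varphi_{ij}=\varphi_{pq}$. Since $|O\setminus\{\omega\}|\ge6$, any two outer arcs can be compared with the same arc $(p,q)$. All outer arcs therefore have the same coefficient.

Every tour has exactly $n-2$ arcs that avoid $\omega$. Subtracting a multiple of this equation makes the common coefficient zero. Now $\varphi$ involves only arcs inside $W$ and vanishes on all tight path systems, so it is a multiple of $\Lambda$. □
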